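# Covering Jobs by Bipartite Matchings with Pair-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite matching with pair-dependent bounds (PD-matching), introduced by Rosner and Tamir, job $j$ may be matched to machine $i$ only if $i$ receives at most $b(j,i)$ jobs in total. One PD-matching may leave many jobs unserved. We ask how many PD-matchings, or *rounds*, are needed to serve all $n$ jobs.

Let $\chi$ be the optimal number of rounds, and let $\Delta\ge2$ be the largest tolerance. We give a randomized polynomial-time algorithm that uses
$$\chi+O\big(\min\{\sqrt{\chi\log\Delta},\ \log\Delta\}\big)$$
rounds. We prove a matching NP-hardness result for every fixed bound on $\chi$ and every sufficiently large fixed $\Delta$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio is $\Theta(\sqrt{\log\Delta})$. In terms of $n$, our ratio is $O(\sqrt{\log n})$, and we prove quasi-NP-hardness of $\Omega(\sqrt{\log n/\log\log n})$. Finally, for all large $r$, one can efficiently serve in $r$ rounds an expected $1-2^{-\Omega(r^2)}$ fraction of the best one-round throughput. The exponent is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

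## 1 Introduction

Bipartite matching is the basic model for assigning jobs to machines. When some jobs cannot be matched, they can wait for another round. For ordinary matchings, the least number of rounds is the least possible maximum load of a machine, and it can be computed efficiently [9].

Rosner and Tamir [15] considered machines that process their jobs in parallel, where every job has a machine-dependent *tolerance* for congestion. They studied the number of jobs that can be served at once. In many applications of their model, however, no job may be rejected.

For example, suppose that each student in a course accepts a maximal group size, which depends on the instructor. Every student must be taught, and the school wants a timetable with few time slots. Similarly, a computing cluster may have to run all its tasks in a few waves, while every task limits the number of tasks sharing its server.

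This leads to the following question. *How well can one approximate the minimum number of PD-matchings that cover all jobs?* To the best of our knowledge, it has not been asked before.

Repeatedly removing a large PD-matching gives the logarithmic ratio familiar from set cover. We show that the right answer is the square root of a logarithm. Roughly, $r$ random rounds leave a $2^{-\Theta(r)}$ fraction of the jobs unserved. A group of size $k$ can then absorb the leftovers of all groups of size up to $k2^{\Theta(r)}$. Hence $r$ further rounds suffice for tolerances that span a factor of $2^{\Theta(r^2)}$. We make this argument work on all machines simultaneously, and show that it is essentially optimal.

## 2 Problem Statement and Preliminaries

An instance $I$ consists of a set $U$ of $n$ jobs, a set $V$ of $m$ machines, and integer tolerances $b(j,i)\ge0$. Every job has positive tolerance on some machine. Tolerances above $n$ may be replaced by $n$, and machines with no positive tolerance may be ignored.

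A *session* on machine $i$ is a set $S\subseteq U$ such that $|S|\le b(j,i)$ for all $j\in S$. A PD-matching consists of pairwise disjoint sessions, at most one on each machine. Let $\chi(I)$ be the least number of PD-matchings that together match every job. Subsets of sessions are sessions. Therefore $\chi(I)\le r$ if and only if $U$ can be covered by possibly overlapping sessions, at most $r$ on each machine.

Let $\Delta$ be the largest tolerance, and let $\beta_i$ be the smallest positive tolerance on machine $i$. The *spread* of $I$ is $\Phi=\max_{j,i}b(j,i)/\beta_i$, so $\Phi\le\Delta\le n$. As in [15], an instance is *$U$-dependent* if every job $j$ has a number $b_j$ with $b(j,i)\in\{0,b_j\}$ for all $i$. We write $\log$ for $\log_2$, and set
$$g(R,\Delta)=\min\{\sqrt{R\log\Delta},\ \log\Delta\}.$$

Our algorithms use the following relaxation, denoted $\mathrm{LP}(R)$. The variable $x_{ik}\ge0$ counts the sessions of *level* (capacity) $k$ on machine $i$. The variable $y_{jik}\ge0$, defined for $1\le k\le b(j,i)$, assigns job $j$ to these sessions.
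$$
\begin{aligned}
&\textstyle\sum_{i,k}y_{jik}=1 &&\text{for all } j, &&(1)\\
&y_{jik}\le x_{ik} &&\text{for all } j,i,k, &&(2)\\
&\textstyle\sum_j y_{jik}\le kx_{ik} &&\text{for all } i,k, &&(3)\\
&\textstyle\sum_k x_{ik}\le R &&\text{for all } i. &&(4)
\end{aligned}
$$
An optimal cover shows that $\mathrm{LP}(\chi(I))$ is feasible.

### 2.1 Our Results

In Section 3, we analyze a greedy technique. It gives a deterministic algorithm that uses at most $\chi+2+\ln\Delta$ rounds.

In Section 4, we present our main algorithm. Together with the greedy technique, it covers the jobs in $\chi+O(g(\chi,\Delta))$ rounds when $\Delta\ge2$. The cover is always valid, and the expected running time is polynomial. In particular, the approximation ratio is $O(\sqrt{\log\Delta})$.

In Section 5, we prove a matching lower bound. For every fixed $R\ge1$ and every sufficiently large fixed $\Delta$, it is NP-hard to distinguish $\chi\le R$ from $\chi\ge R+\Omega(g(R,\Delta))$, even for $U$-dependent instances. We also prove a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ on the ratio of polynomial-time algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$, where $\nu$ is the input length.

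In Section 6, we return to throughput. Compare an efficient algorithm that has $r$ rounds with an optimum that has one round. For large $r$, the best possible relative loss is $2^{-\Theta(r^2)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 2.2 Related Work

Rosner and Tamir [15] prove that maximum PD-matching is APX-hard and give a greedy $\frac12$-approximation. They also derive a $(1-\frac1e)$-approximation from the separable assignment framework of [6]. Iterating either algorithm covers all jobs in $O(\chi\log n)$ rounds.

The same feasibility constraints appear in the group activity selection problem of Darmann et al. [4], under the name *decreasing preferences*. Their results show that deciding whether $\chi=1$ is NP-complete, and that identical machines can be handled greedily. We know of no earlier sublogarithmic approximation or superconstant hardness for $\chi$.

For $\Delta=1$, our problem is solved by optimal semi-matchings [9]. For one machine, it is the unit-size case of bin packing with fragile objects [3]. Another relative is makespan minimization on unrelated machines with setup times, whose approximability is $\Theta(\log n+\log m)$ under a standard complexity assumption [10]. Unlike a setup, a session can serve jobs of every higher tolerance. Our algorithm relies on this nesting.

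Several of our tools come from earlier work. Claim 5 uses the witness trees of Moser and Tardos [12], together with the idea of Harris and Srinivasan [8] of resampling a random part of a violated constraint. The Boolean test inside Lemma 13 is a biased variant of Saket's test [16], and its Fourier analysis follows his; see also [7]. Lemma 12 is a form of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [13]. Sampling to reduce degrees and decoding short lists of labels are standard in hardness proofs [17, 5].

## 3 Analysis of a Natural Greedy Technique

Suppose that a set $J$ of jobs has been assigned to machine $i$, each with positive tolerance. Its *load* is $\sum_{j\in J}1/b(j,i)$. The *greedy partition* sorts $J$ by non-decreasing tolerance. While jobs remain, it lets $k$ be the tolerance of the first remaining job, and forms a session from the first $k$ remaining jobs (or all of them, if fewer remain).

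**Lemma 1.** *If $J$ has load $\lambda$, then for every real $a\ge1$ the greedy partition has at most $1+(e^{a-1}\lambda+\ln\Phi)/a$ sessions.*

*Proof.* Let $k_1\le\dots\le k_r$ be the tolerances of the first jobs of the sessions. For $t<r$, session $t$ has $k_t$ jobs, each of tolerance at most $k_{t+1}$. Thus $\lambda\ge\sum_{t<r}k_t/k_{t+1}$. Applying $z\ge1+\ln z$ to $z=e^{a-1}k_t/k_{t+1}$ and summing gives
$$e^{a-1}\lambda\ge a(r-1)+\ln(k_1/k_r)\ge a(r-1)-\ln\Phi.\qquad\square$$

**Theorem 2.** *If $\mathrm{LP}(R)$ is feasible, then a cover with at most $R+2+\ln\Phi$ rounds can be computed in deterministic polynomial time.*

*Proof.* By (3) and (4), the fractional assignment $\sum_k y_{jik}$ gives every machine load at most $R$. The rounding theorem of Lenstra, Shmoys and Tardos [11] turns a fractional assignment into an integral one, increasing each machine's load by at most the largest size of a job fractionally assigned to it. Here the sizes $1/b(j,i)$ are at most 1, so all loads become at most $R+1$. Apply Lemma 1 with $a=1$. $\square$

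**Example.** Consider one machine that has $L^{2t-1}$ jobs of tolerance $L^{2t}$ for each $1\le t\le L$. The load is 1. In a cover with fewer than $L$ sessions, the sessions containing a job of tolerance below $L^{2t}$ hold fewer than $L^{2t-1}$ jobs in total. So for each $t$, some session has minimum tolerance exactly $L^{2t}$, a contradiction. Hence $\chi=L=\Theta(\log\Delta/\log\log\Delta)$. The load alone therefore cannot certify the ratio we seek.

## 4 An $O(\sqrt{\log\Delta})$-Approximation Algorithm

Lemma 1 becomes much stronger when the load is exponentially small. We now choose sessions at random so that the jobs they miss have such a load on every machine. A union bound over the machines would introduce a dependence on $m$. We avoid it by sparsifying the fractional solution and then resampling.

**Theorem 3.** *Let $h=\lfloor\log\Phi\rfloor+1$. If $\mathrm{LP}(R)$ is feasible for an integer $1\le R\le h$, then a cover with at most $27\sqrt{Rh}$ rounds can be computed in expected polynomial time.*

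*Proof.* Let $s=\lceil\sqrt{h/R}\,\rceil$ and $N=s^2$. Note that $h\le NR$ and $s\le2\sqrt{h/R}$.

**Claim 4.** *One can efficiently construct $3NR$ sessions on each machine, called* candidates, *such that every job belongs to exactly $N$ candidates. Each candidate $C$ on machine $i$ has a level $k_C$ with $|C|\le k_C\le b(j,i)$ for all $j\in C$. Candidates may be empty, and distinct candidates may be equal as sets.*

*Proof.* Consider a level $k\le\max_jb(j,i)$ on machine $i$. If $k<\beta_i$, let $k'=\beta_i$. Otherwise, let $k'$ be the largest number of the form $\beta_i2^t$, with $t\ge0$ an integer, that is at most $k$. Then $k\le2k'$, and $b(j,i)\ge k$ implies $b(j,i)\ge k'$.

Move each $y_{jik}$ to level $k'$, and move $2x_{ik}$ to level $k'$. This gives a solution $(x',y')$ of $\mathrm{LP}(2R)$ with at most $h$ levels on each machine. Let $n_{ik}=\lceil Nx'_{ik}\rceil$. Then $\sum_kn_{ik}\le2NR+h\le3NR$.

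Construct a flow network with the following arcs:

- from the source to each job, with capacity $N$;
- from job $j$ to each pair $(i,k)$ with $k\le b(j,i)$, with capacity $n_{ik}$;
- from $(i,k)$ to the sink, with capacity $kn_{ik}$.

The flow $Ny'$ saturates all source arcs, so some integral flow does too. For each $(i,k)$, list the jobs sending flow to it, with multiplicity, keeping copies of the same job consecutive. Deal this list cyclically into $n_{ik}$ candidates of level $k$. No candidate receives a job twice or receives more than $k$ jobs. Finally, add empty candidates as needed. $\square$

The *home* $C(j)$ of job $j$ is a candidate of highest level among those containing $j$. The *weight* of $j$ is $\omega_j=1/k_{C(j)}$. This choice ensures that
$$\sum_{j\in C}\omega_j\le |C|/k_C\le1\qquad\text{for every nonempty candidate }C.\tag{5}$$

Split the candidates of each machine into $3R$ *groups* of size $N$. A *draw* for a group consists of $4s$ independent uniform samples from it. Given a draw for every group, a job is *missed* if no sampled candidate contains it. Let $\Gamma(j)$ be the set of groups that have a candidate containing $j$. Set
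$$p=e^{-4s},\qquad \varepsilon=eN^2p.$$
A candidate is *overloaded* if the missed jobs whose home it is have total weight greater than $\varepsilon$.

> **Algorithm 1: Rounding by resampling**
> 1. Make an independent draw for every group.
> 2. While some candidate is overloaded:
>    - Let $C$ be the first overloaded candidate in a fixed order.
>    - Select a uniformly random missed job $j$ with home $C$.
>    - Replace the draws of all groups in $\Gamma(j)$ by fresh draws.
> 3. Use all currently sampled candidates as sessions.
> 4. Assign each missed job to the machine of its home, and apply the greedy partition on every machine.

**Claim 5.** *The expected number of iterations of step 2 is at most $n$.*

*Proof.* Suppose that $j$ belongs to $q_G$ candidates of group $G$. Since $\sum_Gq_G=N$, independent draws miss $j$ with probability $\prod_G(1-q_G/N)^{4s}\le p$.

Write $j\sim j'$ if $\Gamma(j)\cap\Gamma(j')\ne\emptyset$. Jobs with the same home are adjacent under this relation. The groups in $\Gamma(j)$ contain at most $N^2$ candidates, so (5) gives
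$$\sum_{j'\sim j}\omega_{j'}\le N^2.\tag{6}$$

Generate in advance a table containing an infinite sequence of independent draws for each group. Let $j_1,j_2,\dots$ be the selected jobs. The *witness tree* of iteration $t$ has a root labeled $j_t$. For $t'=t-1,\dots,1$, attach a node labeled $j_{t'}$ below a deepest node whose label is adjacent to $j_{t'}$, if such a node exists.

If an iteration appears in the tree, then every earlier iteration with an adjacent job appears at a greater depth. In particular, the children of a node have distinct labels. Different iterations have different trees, since successive trees with root label $j$ contain increasing numbers of nodes labeled $j$.

Fix a tree $\tau$ that can arise, and a node $u$ of $\tau$ with label $j(u)$. We describe two necessary conditions for $\tau$ to arise.

First, let $G\in\Gamma(j(u))$. The number of times $G$ was redrawn before the iteration of $u$ equals the number of deeper nodes $u'$ with $G\in\Gamma(j(u'))$. Thus $\tau$ determines table entries under which $j(u)$ must be missed. Different nodes use disjoint entries. The table satisfies all these requirements with probability at most $p^{|\tau|}$.

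Second, let $q(u)$ be one plus the number of deeper nodes whose labels have home $C(j(u))$. The algorithm must select $j(u)$ on the $q(u)$-th occasion that it handles $C(j(u))$. These occasions are distinct for distinct nodes, and each occurs at most once in a run. An overloaded candidate $C$ is the home of more than $\varepsilon k_C$ missed jobs. Hence, conditioned on the table and on the history, the required selection has probability at most $\omega_{j(u)}/\varepsilon$. Conditioned on the table, all required selections therefore occur with probability at most $\prod_u\omega_{j(u)}/\varepsilon$.

It follows that $\tau$ arises with probability at most $\prod_uz_{j(u)}$, where $z_j=p\omega_j/\varepsilon=\omega_j/(eN^2)$. By induction on the height, the sum of these products over trees of bounded height with root label $j$ is at most $ez_j$. Indeed, (6) gives
$$z_j\prod_{j'\sim j}(1+ez_{j'})\le z_j\exp\Big(e\sum_{j'\sim j}z_{j'}\Big)\le ez_j.$$
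The expected number of iterations is thus at most $\sum_jez_j\le n$. $\square$

It remains to count sessions. Step 3 uses at most $12sR$ sessions on each machine. In step 4, each job contributes at most its weight to the load, so every machine has load $\lambda\le3NR\varepsilon$. Since $s^2e^{-s}\le4/e^2$,
$$e^{s-1}\lambda\le3R\,(s^2e^{-s})^3\le R.$$
By Lemma 1 with $a=s$, the number of rounds is at most
$$12sR+1+\frac{R+h}{s}\le27\sqrt{Rh}.\qquad\square$$

**Corollary 6.** *For $\Delta\ge2$, a cover with $\chi+O(g(\chi,\Delta))$ rounds can be computed in expected polynomial time. In particular, the approximation ratio is $O(\sqrt{\log\Delta})$, and hence $O(\sqrt{\log n})$.*

*Proof.* Find the least integer $R\le\chi$ for which $\mathrm{LP}(R)$ is feasible. If $R\le h$, return the better of the covers from Theorems 2 and 3. Otherwise, use Theorem 2, whose additive error is $O(h)=O(\min\{h,\sqrt{\chi h}\})$. In both cases, $h\le2\log\Delta$. $\square$

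## 5 Hardness Proof for $U$-Dependent Instances

We now show that Corollary 6 is tight over the whole range of $\chi$.

**Theorem 7.** *There are constants $c,\Delta_0>0$ such that, for all fixed integers $R\ge1$ and $\Delta\ge\Delta_0$, it is NP-hard to distinguish $\chi\le R$ from $\chi\ge R+c\,g(R,\Delta)$. This holds for $U$-dependent instances with tolerances at most $\Delta$.*

The proof has two steps. We first reduce a covering problem with $L$-valued variables to our problem. We then prove that this covering problem is hard with parameters that are only singly exponential in $L$.

### 5.1 From Clause Systems to Tolerances

**Definition 8.** An *$(L,D)$-system* has a set $X$ of variables, the $m=L|X|$ *literals* $X\times\mathbb Z_L$, and a list of nonempty sets of literals, called *clauses*. Every literal belongs to at most $D$ clauses.

The system is *satisfiable* if there is $\sigma:X\to\mathbb Z_L$ such that every clause contains some literal $(x,\sigma(x))$. It is *$\rho$-robust* if every set of at most $m/16$ literals is disjoint from at least $mD/\rho$ clauses.

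**Lemma 9.** *Given an $(L,D)$-system and integers $R\ge1$ and $\rho\ge2$, one can construct a $U$-dependent instance with $m$ machines, $n\le2mD\rho^{RL}$ jobs, and tolerances at most $D\rho^{RL}$, such that:*

1. *If the system is satisfiable, then $\chi\le R$.*
2. *If the system is $\rho$-robust, then any $r<RL/20$ PD-matchings leave more than $n/(4\rho^{RL})$ jobs unmatched.*

*The construction takes time polynomial in $mD\rho^{RL}$.*

*Proof.* The machines are the pairs in $X\times\mathbb Z_L$. Let $T=RL$. For every clause $C$ and every $1\le t\le T$, create $\rho^t$ jobs of *rank* $t$. They have tolerance $D\rho^t$ on the machines
$$\{(x,\,t-a\bmod L):(x,a)\in C\},$$
and tolerance 0 elsewhere. There are at most $mD$ clauses, which gives the bound on $n$.

Suppose that $\sigma$ satisfies the system. For each job of rank $t$, choose a literal $(x,\sigma(x))$ in its clause, and assign the job to machine $(x,t-\sigma(x))$. The rank-$t$ jobs on one machine come from at most $D$ clauses, so they form a session. Each machine receives at most $R$ different ranks. Hence $\chi\le R$.

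Now suppose that the system is $\rho$-robust, and that $r$ PD-matchings leave at most $mD/2$ jobs unmatched. Define the rank of a nonempty session $S$ as the least $t\ge1$ with $|S|\le D\rho^t$. Let $n_t$ count the sessions of rank $t$, so $\sum_tn_t\le rm$. We claim that for every $t$,
$$m\le16n_t+2\sum_{u<t}n_u\rho^{u+1-t}.\tag{7}$$

This is clear if $n_t>m/16$. Otherwise, let $W$ be the set of literals $(x,a)$ for which machine $(x,t-a)$ runs a session of rank $t$. Then $|W|\le m/16$, so at least $mD/\rho$ clauses are disjoint from $W$. These clauses have at least $mD\rho^{t-1}$ jobs of rank $t$. Each of these jobs is either unmatched or in a session of rank below $t$. Thus
$$\sum_{u<t}n_uD\rho^u\ge mD\rho^{t-1}-mD/2\ge mD\rho^{t-1}/2,$$
which proves (7).

Summing (7) over $t$ and using $\rho\ge2$ gives $Tm\le20\sum_tn_t\le20rm$. Therefore, if $r<T/20$, more than $mD/2\ge n/(4\rho^T)$ jobs are unmatched. $\square$

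### 5.2 Hard Clause Systems

A *label cover* instance consists of a biregular bipartite graph with sides $P,Q$, label sets $\Sigma,\Sigma'$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for every edge $vw$ with $v\in P$. A labeling satisfies $vw$ if $\pi_{vw}$ maps the label of $v$ to the label of $w$. The largest fraction of edges that a labeling satisfies is denoted $\mathrm{val}$. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem 10** ([1, 2, 14]; see [16, Theorem 2.4]). *For every integer $u\ge1$, a 3SAT formula of size $\nu$ can be mapped in time $\nu^{O(u)}$ to a label cover instance whose degrees and label sets have size $2^{O(u)}$. If the formula is satisfiable, then $\mathrm{val}=1$. Otherwise, $\mathrm{val}\le2^{-u}$.*

A *fork* is a triple $(w,v,v')$, where $v,v'$ are possibly equal neighbors of $w\in Q$. For a given fork, write $\pi=\pi_{vw}$ and $\pi'=\pi_{v'w}$. Let $\varphi=2^{O(u)}$ be the product of the two degrees. There are $\varphi|P|$ forks, and each $v\in P$ appears in at most $2\varphi$ of them. In a uniformly random fork, each of $v,v'$ is uniform in $P$, and they are independent given $w$.

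**Observation 11.** *Suppose that each $v\in P$ has a function $p_v:\Sigma\to[0,1]$ with sum at most 1. Then the average over forks of $\sum_{\pi(\ell)=\pi'(\ell')}p_v(\ell)p_{v'}(\ell')$ is at most $\mathrm{val}$.*

*Proof.* Extend each $p_v$ to a probability distribution, and label $v$ by a sample from it. Label $w$ by choosing a random neighbor $v'$ and projecting a fresh sample from $p_{v'}$. The expected fraction of satisfied edges is at least the stated average. $\square$

We also need the following inequality, in the spirit of [13]. We include a short proof.

**Lemma 12.** *Let $(\xi_1,\xi'_1),\dots,(\xi_d,\xi'_d)$ be independent pairs of finitely valued random variables. Suppose that the law of each pair is the average of the product of its marginals and some coupling of these marginals. Then, for all $F,G\ge0$,*
$$\mathbb E[F(\xi)G(\xi')]\ge\big(\mathbb E\sqrt{F(\xi)}\big)^2\big(\mathbb E\sqrt{G(\xi')}\big)^2.$$

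*Proof.* Let $d=1$. We may assume that the right side is nonzero, and scale so that $\sqrt F$ and $\sqrt G$ have mean 1. Let $\sigma,\sigma'$ be their standard deviations. Under the product law,
$$\mathbb E[FG]=(1+\sigma^2)(1+\sigma'^2)\ge1+2\sigma\sigma'.$$
Under any coupling, $\mathbb E[FG]\ge2\,\mathbb E\sqrt{FG}-1\ge1-2\sigma\sigma'$ by Cauchy–Schwarz. The average is at least 1.

For $d>1$, condition on the first pair and apply induction. Then apply the case $d=1$ to the functions $(\mathbb E[\sqrt F\mid\xi_1])^2$ and $(\mathbb E[\sqrt G\mid\xi'_1])^2$. $\square$

**Lemma 13.** *There is a constant $c_0$ such that, for every fixed positive multiple $L$ of 3, it is NP-hard to distinguish satisfiable $(L,D)$-systems from $\rho$-robust ones, where $D,\rho\le2^{c_0L}$ are integers and $\rho\ge2$.*

*Proof.* Let $\gamma=2^{-8L-9}$, and apply Theorem 10 with $u=8L+9$. The variables are the pairs $(v,f)$ with $v\in P$ and $f:\Sigma\to\mathbb Z_L$. Each $v$ has $B=L^{|\Sigma|+1}$ literals $(v,f,a)$, so $m=|P|B$.

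We first define a random clause for each fork, and later replace it by a short list of clauses. Let $\mu$ be the product distribution on $\{0,1\}^\Sigma$ in which each bit is 1 with probability $2/3$.

1. Choose a uniformly random set $H\subseteq\Sigma'$.
2. Choose $g_1,g_2\in\{0,1\}^\Sigma$, independently for each coordinate $\ell$. If $\pi(\ell)\in H$, the pair $(g_1(\ell),g_2(\ell))$ is uniform in $\{01,10,11\}$. Otherwise, its bits are independent, each equal to 1 with probability $2/3$.
3. Independently given $H$, choose $g_3,g_4$ in the same way, using $\pi'$ and $\Sigma'\setminus H$.
4. Independently for $q=1,\dots,4$, choose a uniform set $S_q\subseteq\mathbb Z_L$ of size $2L/3$. Choose each $f_q(\ell)$ independently: uniformly in $S_q$ if $g_q(\ell)=1$, and uniformly outside $S_q$ otherwise.
5. The clause consists of the literals $(v,f_q,a)$ for $q\in\{1,2\}$ and $(v',f_q,a)$ for $q\in\{3,4\}$, where $a$ ranges over $S_q$.

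Given $H$, each $g_q$ has law $\mu$. Consequently, $f_q$ is uniform and independent of $S_q$.

Suppose that a labeling $(\ell_v)$ satisfies all edges, and assign the value $f(\ell_v)$ to $(v,f)$. If the label of $w$ is in $H$, then $g_q(\ell_v)=1$ for some $q\in\{1,2\}$, and hence $f_q(\ell_v)\in S_q$. Otherwise, the same holds for $v'$ and some $q\in\{3,4\}$. So every possible clause is satisfied.

**Claim 14.** *If $\mathrm{val}\le\gamma$ and $W$ is a set of at most $m/16$ literals, then the random clause of a random fork is disjoint from $W$ with probability at least $\gamma$.*

*Proof.* For $g\in\{0,1\}^\Sigma$, generate $(S,f)$ from $g$ as in step 4. Let $F_v(g)$ be the probability that $W$ contains no literal $(v,f,a)$ with $a\in S$. Put $\eta_v=\mathbb E_\mu F_v$.

At least half of the variables have at most $L/3$ literals in $W$. For each such variable, a uniform $S$ avoids these literals with probability at least $2^{-L}$. Hence $\mathbb E_v\eta_v\ge2^{-L-1}$.

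Fix a fork, and define
$$A(H)=\mathbb E[F_v(g_1)F_v(g_2)\mid H],\qquad A'(H)=\mathbb E[F_{v'}(g_3)F_{v'}(g_4)\mid H].$$
The clause of this fork avoids $W$ with probability $\mathbb E[AA']$.

When $H$ is random, the restrictions of $(g_1,g_2)$ to the fibers of $\pi$ satisfy the hypothesis of Lemma 12. Since $\sqrt{F_v}\ge F_v$, we get $\mathbb EA\ge\eta_v^4$. Likewise, $\mathbb EA'\ge\eta_{v'}^4$.

Expand $F_v$ in the orthonormal Fourier basis of $\mu$. The two bits of a uniform element of $\{01,10,11\}$ have correlation $-1/2$. Therefore
$$A(H)=\sum_{\alpha\subseteq\Sigma}\widehat F_v(\alpha)^2\,(-\tfrac12)^{|\alpha|}\,\mathbf 1[\pi(\alpha)\subseteq H],$$
$$A'(H)=\sum_{\alpha'\subseteq\Sigma}\widehat F_{v'}(\alpha')^2\,(-\tfrac12)^{|\alpha'|}\,\mathbf 1[\pi'(\alpha')\cap H=\emptyset].$$
If $\pi(\alpha)$ and $\pi'(\alpha')$ are disjoint, the two indicators are independent. Otherwise, their covariance has absolute value at most 1. Thus
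$$\mathbb E[AA']\ge\eta_v^4\eta_{v'}^4-\sum_{\pi(\alpha)\cap\pi'(\alpha')\ne\emptyset}\widehat F_v(\alpha)^2\widehat F_{v'}(\alpha')^2\,2^{-|\alpha|-|\alpha'|}.\tag{8}$$

Set $p_v(\ell)=\sum_{\alpha\ni\ell}\widehat F_v(\alpha)^2/|\alpha|$. By Parseval's identity, $p_v$ has sum at most 1. Since $2^{-|\alpha|}\le1/|\alpha|$ for nonempty $\alpha$, Observation 11 shows that the sum in (8) has average at most $\gamma$ over the forks. By Jensen's inequality, the average of $\eta_v^4\eta_{v'}^4$ is
$$\mathbb E_w\big(\mathbb E_{v\mid w}\,\eta_v^4\big)^2\ge(\mathbb E_v\eta_v)^8\ge2\gamma.$$
The claim follows. $\square$

**Claim 15.** *Let $Y=8|\Sigma|B/\gamma^2$. Every fork has a list of $Y$ of its possible clauses such that:*

*(i) for every set $W$ of literals, the fraction of listed clauses that avoid $W$ is at least the probability that the fork's random clause avoids $W$, minus $\gamma/2$;*

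*(ii) every literal belongs to at most $18LY/B$ listed clauses.*

*Proof.* Take $Y$ independent samples. At most $2B$ literals are relevant to the fork. By Hoeffding's inequality, (i) fails with probability at most $4^Be^{-Y\gamma^2/2}<1/4$.

A given literal belongs to a sample with probability at most $4\cdot\frac23L^{-|\Sigma|}\le3L/B$. A binomial variable reaches a threshold $z$ of at least six times its mean with probability at most $2^{-z}$. So (ii) fails with probability at most $2B\cdot2^{-144L|\Sigma|}<1/2$. $\square$

For fixed $L$, such a list can be found by exhaustive search in constant time per fork. Our system is the concatenation of these lists. It is an $(L,D)$-system for
$$D=36\varphi LY/B=288\,\varphi L|\Sigma|/\gamma^2=2^{O(L)}.$$
It is satisfiable if $\mathrm{val}=1$. If $\mathrm{val}\le\gamma$, then by Claims 14 and 15 every set of at most $m/16$ literals is disjoint from at least $\varphi|P|Y\gamma/2$ clauses. This number equals $mD/\rho$ for $\rho=72L/\gamma=2^{O(L)}$. $\square$

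*Proof of Theorem 7.* By Lemmas 9 and 13, for every multiple $L$ of 3 it is NP-hard to distinguish $\chi\le R$ from $\chi\ge RL/20$, with tolerances at most $2^{2c_0RL^2}$. Let $c_1=2c_0\cdot42^2$ and $\Delta_0=2^{c_1}$.

Suppose first that $c_1R\le\log\Delta$. Take the largest multiple $L$ of 3 with $2c_0RL^2\le\log\Delta$. Then $L\ge42$ and $L=\Omega(\sqrt{\log\Delta/R})$. Hence
$$RL/20\ge R+RL/40=R+\Omega(\sqrt{R\log\Delta}).$$

Otherwise, let $R_0=\lfloor(\log\Delta)/c_1\rfloor$, so $1\le R_0<R$. Taking $L=42$ gives a gap between $R_0$ and $2R_0$. For every machine, add $R-R_0$ jobs with tolerance 1 on that machine and 0 elsewhere. This increases $\chi$ by exactly $R-R_0$. The resulting gap is between $R$ and $R+R_0=R+\Omega(\log\Delta)$. $\square$

### 5.3 Hardness in Terms of the Number of Jobs

The systems of Lemma 13 are too large to give a good bound in terms of $n$. A smaller construction loses only a factor of $\sqrt{\log\log n}$.

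**Theorem 16.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$, there is a constant $c>0$ such that no deterministic polynomial-time algorithm approximates $\chi$ within $c\sqrt{\log n/\log\log n}$. This holds even for $U$-dependent instances.*

*Proof.* Given a formula of size $\nu$, choose a prime $L=\Theta(\sqrt{\log\nu})$. Apply Theorem 10 with $u=\lceil\log(64L^2)\rceil$. Since $|\Sigma|=L^{O(1)}$, we may assume that $\Sigma\subseteq\mathbb Z_L^d$ with $d=O(1)$.

The variables are the pairs $(v,f)$, where $v\in P$ and $f:\mathbb Z_L^d\to\mathbb Z_L$ is affine. Each $v$ has $B=L^{d+2}$ literals. A literal $(v,f,a)$ is *true for* $\ell$ if $f(\ell)=a$.

Let $K=\lceil2L\ln(4|\Sigma|)\rceil$. For each fork, consider all pairs consisting of a sequence of $K$ literals of $v$ and a sequence of $K$ literals of $v'$. Call a pair *valid* if, whenever $\pi(\ell)=\pi'(\ell')$, the first sequence has a literal true for $\ell$ or the second has a literal true for $\ell'$. Create one clause from the literals of every valid pair. This is an $(L,D)$-system with $D=2\varphi B^{2K}$. If a labeling $(\ell_v)$ satisfies all edges, then the assignment $(v,f)\mapsto f(\ell_v)$ satisfies the system.

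Suppose that $\mathrm{val}\le1/(64L^2)$, and let $|W|\le m/16$. Call $v$ *sparse* if $W$ contains at most a quarter of its literals. At most a quarter of the vertices of $P$ are not sparse.

For sparse $v$, let $\Lambda_v$ consist of the labels $\ell$ such that $W$ contains more than half of the $B/L$ literals of $v$ true for $\ell$. For other $v$, let $\Lambda_v=\emptyset$. Under the uniform measure on the literals of $v$, the functions $\mathbf 1[f(\ell)=a]-1/L$, indexed by $\ell$, are orthogonal and have squared norm at most $1/L$. For $\ell\in\Lambda_v$, the inner product of this function with $\mathbf 1_W$ is at least $1/(4L)$. Bessel's inequality gives $|\Lambda_v|/(16L)\le1/4$, that is, $|\Lambda_v|\le4L$.

Apply Observation 11 with $p_v=\mathbf 1_{\Lambda_v}/(4L)$. It shows that $\pi(\Lambda_v)$ meets $\pi'(\Lambda_{v'})$ for at most a quarter of the forks. So, in at least a quarter of the forks, both vertices are sparse and these sets are disjoint.

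Fix such a fork, and choose all $2K$ literals independently and uniformly among the respective literals outside $W$. For $\ell\notin\Lambda_v$, each literal of the first sequence is true for $\ell$ with probability at least $1/(2L)$. Hence none is true for $\ell$ with probability at most $1/(4|\Sigma|)$. The same holds for $v'$. By a union bound, the pair is valid with probability at least $1/2$.

It follows that at least $\frac18\varphi|P|(3B/4)^{2K}$ clauses avoid $W$. The system is therefore $\rho$-robust for
$$\rho=\lceil16B(4/3)^{2K}\rceil=2^{O(L\log L)}.$$

Lemma 9 with $R=1$ gives a gap between $\chi=1$ and $\chi\ge L/20$. The reduction takes time $\nu^{O(\log L)}2^{O(L^2\log L)}=\nu^{O(\log\log\nu)}$. Moreover, $\log n=O(L^2\log L)$, so $L=\Omega(\sqrt{\log n/\log\log n})$. $\square$

## 6 Throughput in a Constant Number of Rounds

Let $\mathrm{OPT}$ be the size of a maximum PD-matching. Repeating the randomized rounding of [6] for $r$ rounds guarantees an expected $(1-e^{-r})\mathrm{OPT}$ matched jobs. We show that the loss can be made to decay much faster.

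**Theorem 17.** *There are constants $c,c',r_0>0$ such that the following hold for every fixed integer $r\ge r_0$.*

1. *In expected polynomial time, one can compute $r$ PD-matchings that together match at least $(1-2^{-cr^2})\mathrm{OPT}$ jobs in expectation.*
2. *It is NP-hard to distinguish instances with $\mathrm{OPT}=n$ from instances in which any $r$ PD-matchings match fewer than $(1-2^{-c'r^2})n$ jobs.*

*Proof.* For the second part, apply Lemmas 9 and 13 with $R=1$, taking $L$ to be the least multiple of 3 above $20r$. The unmatched fraction exceeds $1/(4\rho^L)=2^{-O(r^2)}$.

For the first part, write $y_j=\sum_{i,k}y_{jik}$. Maximize $Z=\sum_jy_j$ subject to $y_j\le1$ and (2)–(4) with $R=1$. Then $Z\ge\mathrm{OPT}$. Call $j$ *light* if $y_j<1/2$, and *heavy* otherwise.

We use two independent rounds for the light jobs. In each, machine $i$ chooses level $k$ with probability $x_{ik}$. It then chooses a random set of at most $k$ jobs that contains each $j$ with probability $y_{jik}/x_{ik}$. Such a distribution exists by (2) and (3), and can be sampled efficiently. A light job is served with probability at least $1-e^{-2y_j}\ge y_j$.

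For the heavy jobs, let $0<\theta<1$ and $Z_i=\sum_{j,k}y_{jik}$. Define smaller tolerances by
$$b'(j,i)=\begin{cases}0&\text{if }b(j,i)<\theta Z_i,\\ \min\{b(j,i),\lceil Z_i\rceil\}&\text{otherwise.}\end{cases}$$
Positive values on machine $i$ lie between $\max\{1,\theta Z_i\}$ and $Z_i+1$. The new spread is thus at most $2/\theta$.

Delete all $y_{jik}$ with $b(j,i)<\theta Z_i$. These variables have $k<\theta Z_i$, so by (3) and (4) their sum on machine $i$ is at most $\theta Z_i$. Consequently, all but at most $4\theta Z$ heavy jobs retain a total assignment of at least $1/4$.

On each machine with $Z_i>0$, move all remaining assignments at levels above $\lceil Z_i\rceil$ to level $\lceil Z_i\rceil$, and set the $x$-value of that level to 1. Constraints (2) and (3) still hold, and (4) holds with $R=2$. Multiply the solution by 4, and decrease the $y$-values as needed. This shows that $\mathrm{LP}(8)$ is feasible for the retained heavy jobs with tolerances $b'$.

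These jobs can be covered in $O(\sqrt{\log(2/\theta)})$ rounds, by Theorem 3 if their instance has $h\ge8$, and by Theorem 2 otherwise. Take $\theta=2^{-\lceil cr^2\rceil-2}$. For small enough $c$ and large enough $r_0$, this uses at most $r-2$ rounds. Since $y_j\le1$, the expected number of matched jobs is at least
$$\sum_{j\text{ light}}y_j+\sum_{j\text{ heavy}}y_j-4\theta Z\ge(1-2^{-cr^2})\mathrm{OPT}.\qquad\square$$

## 7 Conclusions and Open Problems

We studied the number of PD-matchings needed to serve all jobs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best achievable additive error for large $\Delta$ is $\Theta(\min\{\sqrt{\chi\log\Delta},\log\Delta\})$. The upper bound holds for arbitrary tolerance matrices, while the lower bound already holds when each job has a single positive tolerance.

In terms of $n$, our bounds differ by a factor of $\sqrt{\log\log n}$. Smaller clause systems with the parameters of Lemma 13 would close this gap. It is also open whether Algorithm 1 can be derandomized in polynomial time. Finally, our hard instances are not monotonous in the sense of [15]. It would be interesting to know whether monotonous instances can be covered efficiently in $\chi+O(1)$ rounds.
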